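# Egalitarian fairness for every model-sharing method

Claude

*Autonomous unpublished manuscript*

## Abstract

When several agents train a model together, how much worse can it be for one of them than for another? For mean estimation, Donahue and Kleinberg bounded the ratio of errors by $2c+1$, where $c$ is the largest dataset size in units of the noise/bias ratio. Their theorem assumes five "modularity" properties, which they verified for two aggregation methods. We show that a bound of this form needs neither modularity nor mean estimation. For any learning task with a squared-distance loss, and any way of computing a shared model, the ratio is at most
$$1+c+\sqrt{c^2+2c}<2c+2 .$$
Here $c$ is an effective dataset size, which agrees with theirs in Gaussian mean estimation. The bound is tight for every $c$, and it extends to all envy-free personalization. We then study when $2c+1$ itself holds. In their model, one weak efficiency condition suffices in place of the five properties. Among all weighted averages of $M$ local models we find the exact worst ratio, which is $2c+1$ for $M=2$ and increases with $M$. Optimal personalization in linear regression comes arbitrarily close to this larger ratio.

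## 1 Introduction

Suppose that a group of hospitals pool what they have learned from their patients. Their patient populations differ, and so do the sizes of their datasets, so the resulting model will serve some hospitals better than others. Before joining, a hospital may reasonably ask how large this disparity can be.

Donahue and Kleinberg [5] gave an answer for mean estimation. Let $\mu_e$ be the sampling noise and $\sigma^2$ the variance of the true means across players. If no player has more than $c\,\mu_e/\sigma^2$ samples, then under any *modular* method the ratio of two players' errors is at most $2c+1$. They proved that uniform federation and optimal fine-grained federation are modular, and asked what guarantees other methods have.

The hospitals may find this theorem hard to apply. They might be training a classifier, with many rounds of communication and a nonlinear aggregation rule. Modularity asks for the monotonicity and limiting value of the error ratio, and such a procedure has no error formula from which to check these. A small hospital may also worry that whoever runs the procedure has tuned it to favor someone else. This raises the question of whether some bound holds regardless of the method.

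**The present work:**

We show that one does, and that it exceeds $2c+1$ by less than one.

- For **arbitrary methods and tasks**, every shared model has error ratio at most $\Lambda(c)=1+c+\sqrt{c^2+2c}$, as does every envy-free personalized method (Theorem 1). This is tight for every $c$. The setting includes nonlinear regression and classification in any dimension.
- For **non-wasteful methods** in the model of [5], the constant is $2c+1$ (Theorem 2). The only requirement is that each player do at least as well as under some efficient shared model. This covers both methods analyzed in [5], optimal coarse-grained federation, and every Pareto optimal shared model. The conclusion is also stronger, since it compares players across different methods.
- For **a fixed number $M$ of players**, the exact worst ratio over all shift-consistent models, linear or not, is $\Lambda\big(Mc^2/(Mc+1)\big)$ (Theorem 3). This equals $2c+1$ when $M=2$ and is strictly larger when $M\ge3$. It is also the worst ratio of optimal fine-grained federation in linear regression with unequal covariates (Theorem 4).

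These results locate the source of the guarantee. A model can favor a player only by using what that player's data reveals about it, and this amount is limited by the task. The choice of method moves the worst case only between $2c+1$ and $2c+2$.

## 2 Related work and fairness definitions

### 2.1 Egalitarian fairness

We use the fairness notion of [5]. A method gives each player $k$ a model $g_k$, and $err_k(g)$ denotes the expected error of player $k$ when it uses the model $g$.

**Definition 1.** A method is *$\lambda$-egalitarian* if $err_i(g_i)\le\lambda\cdot err_j(g_j)$ for all players $i,j$.

The closest earlier result is Theorem 1 of [5], described above, which builds on the error formulas of [4]. Gao et al. [6] later asked which values of $\lambda$ are compatible with core stability when players may be altruistic. Other work designs training objectives that reduce disparity [10, 11], or defines fairness through the core [3]. We know of no earlier bound on the error ratio that holds for all methods.

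For personalized methods we use a condition from fair division, which Ustun et al. [13] applied to group-specific classifiers.

**Definition 2.** A method is *envy-free* if $err_i(g_i)\le err_i(g_j)$ for all players $i,j$.

A method with one shared model is envy-free. So is any method in which each player takes its best model from a common class, such as optimal fine-grained federation or Bayes optimal personalization. Any method becomes envy-free, with no increase in anyone's error, if each player may switch to whichever of the models has the lowest expected error for it.

### 2.2 Statistical tools

Our measure of dataset size is a reparametrization of maximal correlation, and inequality (3) below is a classical property of that quantity [12]. Klartag and Ordentlich [8, Theorem 1.1] bounded maximal correlation by the Poincaré constant when the noise is Gaussian. Li and Zadik [9] characterize Poincaré inequalities through lower bounds on estimation error. Lemma 2 obtains the bound of [8] for general sampling models from the Cramér–Rao inequality in its Hellinger form [7]. We regard that lemma as a routine combination of known tools. Our contribution is the comparison between players, with its sharp constants.

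## 3 Model and assumptions

### 3.1 Tasks and model-sharing methods

A coalition has $M\ge2$ players. A *task* first draws a population index $\xi$ from an arbitrary distribution. Given $\xi$, the players independently draw parameters $\theta_k\sim\pi_\xi$ and datasets $D_k\sim P_k(\cdot\mid\theta_k)$. The sampling laws $P_k$ may differ in sample size, noise, covariates, or any other respect. If $\xi$ is deterministic, we say that the population is *known*.

Player $k$ wants to learn a *target* $f(\theta_k)$ in a separable real Hilbert space. A *model* $g$ is any function of $D_1,\dots,D_M$ and an independent random seed, with values in that space. We assume that targets and models are square integrable, and set
$$err_k(g)=\mathbb E\,\|g-f(\theta_k)\|^2 .$$
Thus the output of any training protocol is a model.

This covers several common losses, provided that the players share a distribution of test inputs.

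- For squared prediction error, take $f(\theta)$ to be the regression function, as an element of $L^2$ of the input distribution.
- For misclassification, encode label $y$ as $e_y/\sqrt2$. The squared distance between two labels is then the 0–1 loss.
- For absolute error, encode a number $y$ as the signed indicator of the interval from $0$ to $y$ in $L^2(\mathbb R)$.

In the last two cases $f(\theta)$ is the conditional mean of the encoded label. In all three, the expected test loss is $err_k(g)$ plus a nonnegative noise term. That term is the same for all players, because the $\theta_k$ have the same law. Adding it preserves every upper bound in this paper.

### 3.2 Effective size

For a real statistic $\phi(D_k)$ of finite variance, define its variance between and within players:
$$B_\xi(\phi)=\operatorname{Var}\big(\mathbb E[\phi\mid\theta_k]\;\big|\;\xi\big),\qquad W_\xi(\phi)=\mathbb E\big[\operatorname{Var}(\phi\mid\theta_k)\;\big|\;\xi\big].$$

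**Definition 3.** The *effective size* $c_k\in[0,\infty]$ of player $k$ is the least constant such that $B_\xi(\phi)\le c_kW_\xi(\phi)$ for all $\xi$ and all $\phi$. We write $p_k=c_k/(1+c_k)$ and $a_k=1-p_k$, with $p_k=1$ if $c_k=\infty$.

The total variance of $\phi$ is $B_\xi+W_\xi$, so $p_k$ is the supremum of $B_\xi(\phi)/\operatorname{Var}(\phi\mid\xi)$. This is the squared maximal correlation between $\theta_k$ and $D_k$, maximized over $\xi$.

### 3.3 The mean estimation model of Donahue and Kleinberg

In the model of [4, 5], the true means have variance $\sigma^2>0$. Player $k$ has $n_k\ge1$ samples with average noise variance $\mu_e>0$, and computes their mean $\hat\theta_k$. A *weighted average* is a model $\sum_kw_k\hat\theta_k$ with fixed real weights summing to one. There are three standard methods.

- *Uniform* federation takes $w_k\propto n_k$.
- *Optimal coarse-grained* federation gives each player its best mixture of the uniform model and its local mean.
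- *Optimal fine-grained* federation gives each player its best weighted average.

The errors of weighted averages depend only on $\sigma^2$, $\mu_e$ and the $n_k$ [4, Theorem 4.2]. When studying them, we may therefore assume that parameters and noise are Gaussian. In that case
$$c_k=n_k\sigma^2/\mu_e,$$
since the sample mean attains this ratio and Lemma 2 gives the reverse inequality. So a bound $c$ on the effective sizes is exactly the hypothesis of [5].

In units where $\sigma^2=1$, the error formula of [4] reads
$$err_k(w)=1-2w_k+\sum_t \frac{w_t^2}{p_t}.\tag{1}$$
The following lemma extends their computation of the optimal fine-grained weights, which is the case $q=e_k$. It is proved in Appendix A.

**Lemma 1.** *Let $q\in\mathbb R^M$ have entries of any sign summing to one. Put $T=\sum_kp_k$ and $\gamma=\frac1T\sum_ka_kq_k$. The unique weighted average minimizing $\sum_kq_k\,err_k(w)$ has weights*
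$$w_k(q)=p_k(q_k+\gamma),$$
*and the minimum value is $1-\sum_kp_kq_k^2+T\gamma^2$.*

### 3.4 Research ethics and social impact

As in [5], errors are averaged over the draw of the parameters. Our bounds therefore say nothing about a hospital that is known in advance to be unusual. They also assume that all players are scored by the same loss. Finally, a bounded ratio need not be an acceptable one: when $c$ is large, the disparity that we permit is large too.

## 4 Egalitarian fairness for all methods

### 4.1 Motivation

The bound $2c+1$ does not hold for every shared model. Take $\mu_e=10$, $\sigma^2=1$, and three players with ten samples each, so that $c=1$. By (1), the weights $(0.8,\,0,\,0.2)$ give errors $0.76$, $2.36$ and $1.96$. The largest ratio is about $3.11$, while $2c+1=3$.

One might expect that a nonlinear method, designed to favor one player, could do far more damage. The next theorem rules this out.

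### 4.2 A tight bound with no assumption on the model

Define
$$\Lambda(x,y)=(1+x)\left(1+\sqrt{1-\frac1{(1+x)(1+y)}}\right),\qquad \Lambda(c)=\Lambda(c,c)=1+c+\sqrt{c^2+2c}.$$
The function $\Lambda(x,y)$ increases in both arguments and is at most $2x+2$.

**Theorem 1.** *Consider any task and two distinct players $i,j$.*

*(a) If $c_j<\infty$, then every model $g$ satisfies*
$$err_i(g)\le\Lambda(c_j,c_i)\cdot err_j(g)\le(2c_j+2)\cdot err_j(g).$$
*Hence, if all effective sizes are at most $c$, every envy-free method is $\Lambda(c)$-egalitarian.*

*(b) For all finite $c_i,c_j>0$, the ratio $\Lambda(c_j,c_i)$ is attained in Gaussian mean estimation with a known population. For every $c>0$, weighted averages in the model of Section 3.3 come arbitrarily close to $\Lambda(c)$.*

*(c) Fix any known population and any sampling laws with $c_j>0$. The supremum of $err_i(g)/err_j(g)$ over targets and models lies in $[2c_j+1,\,2c_j+2]$. In particular, it is finite exactly when $c_j$ is.*

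The bound $2c_j+2$ depends only on the effective size of the favored player. Part (c) shows that effective size is the right parameter for each individual population and sampling law, and not only in the worst case.

*Proof.* **Part (a).** We prove the inequality conditionally on $\xi$, and then average over $\xi$. Put
$$m=\mathbb Ef(\theta_k),\quad F_k=f(\theta_k)-m,\quad v=\mathbb E\|F_k\|^2,\quad \psi_k=\mathbb E[F_k\mid D_k],\quad G=g-m.$$
The quantities $m$ and $v$ do not depend on $k$. The $\psi_k$ are independent and have mean zero. By independence across players, $\psi_k$ is also the conditional mean of $F_k$ given all the data and the seed. Therefore
$$err_k(g)=v+\mathbb E\|G\|^2-2\,\mathbb E\langle G,\psi_k\rangle.\tag{2}$$

Next, let $\psi$ and $F$ be matching coordinates of $\psi_k$ and $F_k$ in an orthonormal basis. By Cauchy–Schwarz and Definition 3,
$$\mathbb E\psi^2=\mathbb E[\psi F]=\mathbb E\big[\mathbb E[\psi\mid\theta_k]\,F\big]\le\sqrt{p_k\,\mathbb E\psi^2}\,\sqrt{\mathbb EF^2}.$$
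So $\mathbb E\psi^2\le p_k\mathbb EF^2$. Summing over coordinates gives
$$\mathbb E\|\psi_k\|^2\le p_kv.\tag{3}$$

If $c_i=c_j=0$, then $\psi_i=\psi_j=0$ and the two errors are equal by (2). Otherwise let $\lambda=\Lambda(c_j,c_i)>1$. This is the larger root of $a_j\lambda^2-2\lambda+a_i=0$, so
$$(\lambda-1)^2=\lambda^2p_j+p_i.\tag{4}$$
We complete the square in (2), using $\mathbb E\langle\psi_i,\psi_j\rangle=0$:
$$\frac{\lambda\,err_j(g)-err_i(g)}{\lambda-1}
=\mathbb E\left\|G-\frac{\lambda\psi_j-\psi_i}{\lambda-1}\right\|^2+\left(v-\frac{\lambda^2\,\mathbb E\|\psi_j\|^2+\mathbb E\|\psi_i\|^2}{(\lambda-1)^2}\right).\tag{5}$$
The second term is nonnegative by (3) and (4), which proves the inequality.

For an envy-free method, we conclude that
$$err_i(g_i)\le err_i(g_j)\le\Lambda(c)\,err_j(g_j).$$

**Part (b).** In Gaussian mean estimation with known $m$, we have $\psi_k=p_k(\hat\theta_k-m)$, and (3) is an equality. The model $g=m+(\lambda\psi_j-\psi_i)/(\lambda-1)$ makes both terms of (5) vanish. Its errors are positive, so their ratio is $\lambda$. The claim about weighted averages follows from Theorem 3 by letting $M\to\infty$.

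**Part (c).** The upper bound is part (a). For the lower bound, choose a statistic $\phi(D_j)$ with mean $0$, variance $1$, and $B(\phi)=p'>0$ arbitrarily close to $p_j$. Set
$$g=\phi(D_j),\qquad f(\theta)=\mathbb E[\phi(D_j)\mid\theta_j=\theta]\big/\sqrt{p'}.$$
Then $err_j(g)=2-2\sqrt{p'}$. Also $err_i(g)=2$, because $g$ is independent of $\theta_i$. The ratio therefore approaches $1/(1-\sqrt{p_j})$. This is infinite if $c_j=\infty$, and otherwise it equals $1+c_j+\sqrt{c_j^2+c_j}\ge2c_j+1$. ∎

### 4.3 Bounding the effective size

To apply Theorem 1 we need an upper bound on $c_k$. Two standard quantities provide one.

A distribution with a density on $\mathbb R^d$ has *Poincaré constant at most $\tau^2$* if $\operatorname{Var}h\le\tau^2\,\mathbb E|\nabla h|^2$ for all locally Lipschitz $h$. We use the following known facts.

- A Gaussian has this property with $\tau^2$ the largest eigenvalue of its covariance [1].
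- A log-concave law on the line has it with $\tau^2$ equal to 12 times its variance [2].
- A product of laws with constant at most $\tau^2$ again has constant at most $\tau^2$ [1].

A family of densities $\rho_\theta$, $\theta\in\mathbb R^d$, has *information at most $J$* if
$$\int\big(\sqrt{\rho_\theta}-\sqrt{\rho_{\theta'}}\big)^2\le\tfrac J4\,|\theta-\theta'|^2\quad\text{for all }\theta,\theta'.$$
For smooth families, this says that the Fisher information matrix has norm at most $J$ everywhere.

**Lemma 2.** *Suppose that every $\pi_\xi$ has Poincaré constant at most $\tau^2$. If player $k$ has $n_k$ independent samples, each with information at most $I$, then $c_k\le n_k\tau^2I$.*

The proof is in Appendix A. The bound has no explicit dependence on the dimension. For example, suppose that parameters are Gaussian with covariance $\sigma^2\mathrm{Id}$ around an unknown center.

- In logistic regression with $\mathbb E[xx^\top]\preceq L^2\,\mathrm{Id}$, we get $c_k\le n_k\sigma^2L^2/4$.
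- In regression with Gaussian noise of variance $\mu_e$, we get $c_k\le n_k\sigma^2L^2/\mu_e$ whenever the regression function is $L$-Lipschitz as a map from parameters to $L^2$ of the training inputs. No convexity is needed.

### 4.4 The remaining assumptions are needed

*Personalized methods need some condition.* Local learning has ratio $n_j/n_i$. This is unbounded for fixed $c$, as we see by taking $n_i=1$ and $n_j=c\mu_e/\sigma^2\to\infty$.

*For nonlinear methods, variance cannot replace effective size.* Let $\theta_k$ equal $R$ with probability $\delta$ and $0$ otherwise, where $R^2\delta(1-\delta)=\sigma^2$, and let the noise be Gaussian. The model $g=R\cdot\mathbf 1\{\hat\theta_j>R/2\}$ has $err_i(g)\ge\sigma^2$. However, $err_j(g)\to0$ as $\delta\to0$, while $n_j\sigma^2/\mu_e$ stays fixed.

*The loss cannot be arbitrary.* In Gaussian mean estimation with loss $|g-\theta_k|^s$, the model $g=\hat\theta_j$ has ratio $(2c_j+1)^{s/2}$. For any $s>2$, this exceeds $2c_j+2$ once $c_j$ is large.

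## 5 When the bound is $2c+1$

### 5.1 Motivation

The model in Section 4.1 is inefficient. One would hope that sensible methods keep the smaller constant $2c+1$. We show that they do in mean estimation, and also for any known population. We then determine how the worst case grows with the number of players, and show that in regression even an optimal method can approach it.

### 5.2 Non-wasteful methods satisfy $2c+1$

**Theorem 2.** *Suppose that all effective sizes are at most $c$, and that either*

*(a) the task is the mean estimation model of Section 3.3, and $\mathcal G$ is the class of weighted averages; or*

*(b) the task is arbitrary with a known population, and $\mathcal G$ is the class of all models.*

*Then every efficient model $g\in\mathcal G$ (Definition 4) satisfies*
$$\max_i\,err_i(g)\le(2c+1)\cdot\min_j\,\min_{g'\in\mathcal G}err_j(g').$$
*Consequently, every non-wasteful method is $(2c+1)$-egalitarian.*

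**Definition 4.** A model in $\mathcal G$ is *efficient* if it minimizes $\sum_kq_k\,err_k$ over $\mathcal G$ for some probability vector $q$. A method with models in $\mathcal G$ is *non-wasteful* if, for each player $i$, some efficient model $g$ satisfies $err_i(g_i)\le err_i(g)$. The model $g$ may depend on $i$.

In other words, a method can violate the bound only by serving some player worse than *every* efficient shared model would. In case (a), the condition covers the following methods.

- **Uniform federation** is efficient. In Lemma 1, take $q_k=c_k/N$ with $N=\sum_tc_t$. Then $\gamma=1/N$ and $w_k=c_k/N$.
- **Any personalization that is no worse than uniform federation** for each player is therefore non-wasteful. This includes optimal coarse-grained and optimal fine-grained federation.
- **Every Pareto optimal shared model** is efficient, by convexity of the errors and a separating hyperplane. So is any minimizer of $\max_kerr_k$, or of $\sum_kerr_k^{\beta}$ with $\beta\ge1$. These are expected-error versions of the objectives in [11] and [10].

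Theorem 2 thus recovers the bounds of [5] for both of their methods, and their tightness example shows that the constant cannot be lowered. It also strengthens those bounds. The worst-off player under uniform federation is within a factor $2c+1$ of the best-off player under *optimal personalization*. (Modularity is an abstract condition on error functions, and we do not claim that every modular method is non-wasteful.)

*Proof.* **Case (a).** Let $w^k=w(e_k)$ be player $k$'s best weighted average, and let $E_k$ be its error for player $k$. Lemma 1 gives
$$E_k=a_k\left(1+\frac{a_k}T\right),\qquad w^k_k=p_k\left(1+\frac{a_k}T\right)=c_kE_k,\qquad w_i^k\ge0\ \text{ for all }i.$$
By (1), every player $i$ has
$$err_i(w^k)=E_k+2(w^k_k-w^k_i)\le(1+2c_k)E_k.\tag{6}$$

Let $\ell$ be a largest player. Then $a_\ell$ is the smallest of the $a_k$, so $E_\ell=\min_jE_j$. Since $(1+2c_k)a_k=2-a_k$, we have $(1+2c_k)E_k=(2-a_k)(T+a_k)/T$. Hence, for $k\ne\ell$,
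$$(1+2c_k)E_k-(1+2c_\ell)E_\ell=\frac{(a_k-a_\ell)(p_k+p_\ell-T)}{T}\le0.\tag{7}$$

The map $q\mapsto w(q)$ is linear, so every efficient model is a convex combination $\sum_kq_kw^k$. Convexity of $err_i$, together with (6) and (7), gives
$$err_i(w(q))\le(1+2c_\ell)E_\ell\le(2c+1)\min_jE_j .$$

**Case (b).** Let $p=c/(1+c)$. By (2), an efficient model has $G=\sum_kq_k\psi_k$. By (2), (3) and the orthogonality of the $\psi_k$,
$$err_i(g)=v+\sum_kq_k^2\,\mathbb E\|\psi_k\|^2-2q_i\,\mathbb E\|\psi_i\|^2\le(1+p)v.$$
On the other hand, every model $g'$ has $err_j(g')\ge v-\mathbb E\|\psi_j\|^2\ge(1-p)v$. Finally, $(1+p)/(1-p)=2c+1$.

In both cases, a non-wasteful method has $err_i(g_i)\le err_i(g)\le(2c+1)\,err_j(g_j)$ for a suitable efficient $g$. ∎

### 5.3 The exact dependence on the number of players

Now let $\theta_k\in\mathbb R^d$, and let the target $f(\theta)=A\theta$ be linear with values in a Euclidean space. Define
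$$\Lambda_M(c)=\Lambda\!\left(\frac{Mc^2}{Mc+1}\right).$$
Direct substitution gives $\Lambda_2(c)=2c+1$. As $M$ grows, $\Lambda_M(c)$ increases strictly to $\Lambda(c)$. Table 1 shows some values.

**Theorem 3.** *Suppose that every $\pi_\xi$ has Poincaré constant at most $\tau^2$, that every dataset has information at most $J$, and that $c=\tau^2J>0$. Then every shift-consistent model (Definition 5) satisfies*
$$err_i(g)\le\Lambda_M(c)\cdot err_j(g)\qquad\text{for all }i,j.$$
*For every $M\ge2$ and $c>0$, equality holds for some weighted average in the model of Section 3.3 with all $c_k=c$.*

**Definition 5.** Let $h(\theta_1,\dots,\theta_M)=\mathbb E[g\mid\theta_1,\dots,\theta_M]$. The model $g$ is *shift-consistent* if
$$h(\theta_1+b,\dots,\theta_M+b)=h(\theta_1,\dots,\theta_M)+Ab\qquad\text{for all }b\in\mathbb R^d,$$
and each coordinate of $g$ has a finite conditional second moment that is continuous in the parameters.

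This is the nonlinear analogue of having weights that sum to one. Weighted averages are shift-consistent, and so are medians and trimmed means of local means under Gaussian noise.

| $c$ | $\Lambda_2(c)=2c+1$ | $\Lambda_3(c)$ | $\Lambda_{10}(c)$ | $\Lambda(c)$ | $2c+2$ |
|---|---|---|---|---|---|
| 0.1 | 1.2 | 1.239 | 1.370 | 1.558 | 2.2 |
| 1 | 3 | 3.186 | 3.535 | 3.732 | 4 |
| 10 | 21 | 21.308 | 21.756 | 21.954 | 22 |

*Table 1: The worst error ratio of a shift-consistent model with 2, 3 and 10 players, followed by the bounds of Theorem 1.*

For two players, then, $2c+1$ holds for every shift-consistent model, however inefficient. Modularity requires two players to be the worst case. Over all shift-consistent models, they are instead the best case.

*Proof sketch.* A model with ratio greater than $\lambda$ must be a very accurate estimate of the extrapolated target $(\lambda f(\theta_j)-f(\theta_i))/(\lambda-1)$. We bound this accuracy with the Cramér–Rao and Poincaré inequalities. Shift consistency forces the model to track the coalition's average parameter, which adds a variance term proportional to $1/(Mc)$. The full proof is in Appendix A.

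### 5.4 Optimal personalization can exceed $2c+1$

In linear regression, the natural version of optimal fine-grained federation lets each player choose its best linear combination of all observed responses. The combination must be unbiased whatever the population mean is. In mean estimation this is the method of Section 3.3. It is both envy-free and non-wasteful within its class of models.

**Theorem 4.** *Fix $c>0$ and $M\ge3$. Over Gaussian linear regression tasks with $\tau^2J\le c$, the supremum of the error ratio of optimal fine-grained federation is exactly $\Lambda_M(c)$, which exceeds $2c+1$. Three dimensions suffice.*

*Proof sketch.* We give each of two players a direction that only it observes. Unbiasedness then forces both to use the extremal weights of Theorem 3. The full proof is in Appendix A.

Thus Theorem 2(a) does not extend to regression with unequal training covariates. This is consistent with the regression results of [4, 5], which use scalar weights and many more samples than dimensions.

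## 6 Discussion

We have bounded the error ratio for every shared model and every envy-free method, in any task with a squared-distance loss. The sharp constant is $1+c+\sqrt{c^2+2c}$. The constant $2c+1$ of Donahue and Kleinberg remains valid in three broad settings: non-wasteful methods in their model, non-wasteful methods for any known population, and two players using any shift-consistent model.

Two questions remain open. First, Theorems 2 and 4 do not fully characterize the tasks with an unknown population in which efficiency implies $2c+1$. Second, we have not considered proportional fairness, the other notion studied in [5]. It would be interesting to know whether their guarantees for it also hold more generally when stated in terms of effective size.

## A Proofs

### Proof of Lemma 1

By (1), the objective is $1-2\sum_kq_kw_k+\sum_kw_k^2/p_k$, which is strictly convex. On the hyperplane $\sum_kw_k=1$, its minimizer has $w_k/p_k-q_k$ equal to a constant $\gamma$. The constraint gives
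$$\gamma T=1-\sum_kp_kq_k=\sum_ka_kq_k .$$
Substituting, the minimum is
$$1+\sum_kp_k(q_k+\gamma)(\gamma-q_k)=1-\sum_kp_kq_k^2+T\gamma^2 .\qquad∎$$

### Proof of Lemma 2

We first recall the Cramér–Rao inequality. Let a family have information at most $J$. Let $\phi$ be a statistic for which $\mathbb E_\theta\phi^2$ is finite and continuous in $\theta$, and put $h(\theta)=\mathbb E_\theta\phi$. For any constant $t$,
$$h(\theta')-h(\theta)=\int(\phi-t)\big(\sqrt{\rho_{\theta'}}+\sqrt{\rho_\theta}\big)\big(\sqrt{\rho_{\theta'}}-\sqrt{\rho_\theta}\big).$$
By Cauchy–Schwarz and the triangle inequality,
$$|h(\theta')-h(\theta)|\le\frac{\sqrt J}2\,|\theta'-\theta|\left(\sqrt{\mathbb E_{\theta'}(\phi-t)^2}+\sqrt{\mathbb E_\theta(\phi-t)^2}\right).$$
Taking $t=0$ shows that $h$ is locally Lipschitz, and hence differentiable almost everywhere. Taking $t=h(\theta)$ and letting $\theta'\to\theta$ gives, at every point of differentiability,
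$$|\nabla h(\theta)|^2\le J\operatorname{Var}_\theta\phi.\tag{8}$$
Bounded statistics satisfy the continuity assumption, since $\rho_\theta$ is continuous in total variation.

Squared Hellinger distance is subadditive over independent products, so $D_k$ has information at most $J=n_kI$. For bounded $\phi$, the Poincaré inequality and (8) give
$$B_\xi(\phi)\le\tau^2\,\mathbb E\big[|\nabla h(\theta_k)|^2\;\big|\;\xi\big]\le\tau^2J\,W_\xi(\phi).$$
Both $B_\xi$ and $W_\xi$ are continuous in $L^2$, so truncation extends this to all $\phi$ of finite variance. ∎

### Proof of Theorem 3

Let $i\ne j$, and put $\lambda=\Lambda_M(c)>1$ and $\kappa=\lambda/(\lambda-1)^2$. For any $s$, the number $\Lambda(s)$ solves $(\lambda-1)^2=2s\lambda$. With $s=Mc^2/(Mc+1)$, this gives
$$2\kappa c=1+\frac1{Mc},\qquad\text{and also}\qquad\frac{\lambda^2+1}{(\lambda-1)^2}=1+2\kappa.\tag{9}$$

**Upper bound.** We may condition on $\xi$ and treat each coordinate of the target separately. So assume that $g$ is real and that player $k$'s target is $X_k=\langle t,\theta_k\rangle$ for a fixed vector $t$. Let $v=\operatorname{Var}X_k$. The Poincaré inequality gives $v\le\tau^2|t|^2$.

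Put $u=(\lambda X_j-X_i)/(\lambda-1)$. Expanding the squares shows that
$$\lambda(g-X_j)^2-(g-X_i)^2=(\lambda-1)\left[(g-u)^2-\kappa(X_j-X_i)^2\right].$$
Since $\mathbb E(X_j-X_i)^2=2v$, it suffices to prove that $\mathbb E(g-u)^2\ge2\kappa v$.

Write $\boldsymbol\theta=(\theta_1,\dots,\theta_M)$, $\bar X=\frac1M\sum_kX_k$, and $r=h-\bar X$. By subadditivity of squared Hellinger distance, the joint law of the data and the seed has information at most $J$ as a family indexed by $\boldsymbol\theta\in\mathbb R^{Md}$. So (8) applies to $g$.

Shift consistency says that $r$ is unchanged by a common shift of all the parameters. Hence $\nabla r$ is almost everywhere orthogonal to $\nabla\bar X=(t,\dots,t)/M$, and
$$|\nabla h|^2=|\nabla r|^2+|t|^2/M .$$
Inequality (8) and the Poincaré inequality for the product law now give
$$\mathbb E\operatorname{Var}(g\mid\boldsymbol\theta)\ge\frac{\mathbb E|\nabla r|^2+|t|^2/M}{J}\ge\frac{\operatorname{Var}r}{c}+\frac v{Mc}.$$

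Let $z=u-\bar X$, so that $h-u=r-z$. The coefficients of $u$ in $X_1,\dots,X_M$ sum to one, and by (9) their squares sum to $1+2\kappa$. Therefore $\operatorname{Var}z=v(1+2\kappa-1/M)$.

For all real $x,y$ we have $x^2/c+(x-y)^2\ge y^2/(1+c)$. Applying this to the centered versions of $r$ and $z$,
$$\begin{aligned}
\mathbb E(g-u)^2&=\mathbb E\operatorname{Var}(g\mid\boldsymbol\theta)+\mathbb E(r-z)^2\\
&\ge\frac v{Mc}+\frac{\operatorname{Var}r}c+\operatorname{Var}(r-z)\\
&\ge\frac v{Mc}+\frac{v(1+2\kappa-1/M)}{1+c}\\
&=\frac{v}{1+c}\left(1+2\kappa+\frac1{Mc}\right)=2\kappa v .
\end{aligned}$$
The last equality is (9).

**Tightness.** Let all $c_k=c$, and write $p=c/(1+c)$ and $a=1-p$. Apply Lemma 1 with $q=(\lambda e_j-e_i)/(\lambda-1)$. Then $T=Mp$ and $\gamma=1/(Mc)$, so the minimizing weights are
$$w_k=p\left(q_k+\frac1{Mc}\right).\tag{10}$$
By Lemma 1 and (9),
$$\frac{\lambda\,err_j(w)-err_i(w)}{\lambda-1}=1-p(1+2\kappa)+\frac a{Mc}=a\left(1-2\kappa c+\frac1{Mc}\right)=0 .$$
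Since $err_j(w)>0$, the ratio is exactly $\Lambda_M(c)$. ∎

### Proof of Theorem 4

Unbiased linear combinations of the responses are shift-consistent, and the method is envy-free. The upper bound therefore follows from Theorem 3.

For the lower bound, take the weights $w$ from (10). The weights of the $M-2$ players other than $i,j$ are equal and positive. Fix $\delta>0$, and define vectors in $\mathbb R^3$ by
$$x_j=(w_j,\delta,0),\qquad x_i=(w_i,0,\delta),\qquad x_k=(w_k,0,0)\ \ (k\ne i,j),\qquad t=(1,\delta,\delta).$$
Let $\theta_k\sim N(\xi,\mathrm{Id})$, and let the target be $\langle t,\theta_k\rangle$. Player $k$ observes
$$Y_k=\langle x_k,\theta_k\rangle+Z_k,\qquad Z_k\sim N\big(0,|x_k|^2/c\big),$$
with independent noise. Then $\tau^2=1$ and each dataset has information $c$. (Rescaling each pair $(x_k,Y_k)$ would make the noise variances equal without changing the method.)

A combination $\sum_kb_kY_k$ is unbiased for every $\xi$ exactly when $\sum_kb_kx_k=t$. The last two coordinates force $b_j=b_i=1$. Since $\sum_kw_k=1$, the first coordinate then forces the remaining $b_k$ to have average $1$.

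The errors of players $i$ and $j$ depend on those remaining coefficients only through $\sum_{k\ne i,j}b_k^2\operatorname{Var}(Y_k\mid\xi)$. These variances are equal, so the sum is minimized when every $b_k=1$. Both players therefore choose the same model $g=\sum_kY_k$.

We have $\operatorname{Var}(Y_k\mid\xi)=|x_k|^2/p$. So for $k\in\{i,j\}$,
$$err_k(g)=|t|^2-2\langle x_k,t\rangle+\sum_{s}\frac{|x_s|^2}{p}
=\left(1-2w_k+\sum_s\frac{w_s^2}p\right)+\frac{2\delta^2}p .$$
The term in parentheses is the mean estimation error (1) of the weights (10). As $\delta\to0$, the ratio $err_i(g)/err_j(g)$ therefore tends to $\Lambda_M(c)$. ∎
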